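# One draw identifies a reversible stick-breaking prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stick-breaking random probability measure does not record the order in which its weights were broken off, so any dependence among the length variables might be lost. We prove that none is lost when these variables form a reversible Markov chain with a smooth, positive transition density: a single realization of the measure determines the whole transition kernel. In particular, distinct Beta-Binomial stick-breaking priors are mutually singular. Reversibility cannot be dropped, since the Dirichlet process is generated by an infinite-dimensional family of stationary, dependent Markov chains with the usual Beta marginals.

As an application, the posterior of the Beta-Binomial dependence parameter is shown to be consistent, with an error that lies between two powers of the sample size for direct observations.

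***Keywords:*** Beta-Binomial Markov chain, Dirichlet process prior, Identifiability, Label switching, Stick-breaking prior

## 1 Introduction

Many Bayesian nonparametric priors are laws of species sampling processes
$$\mu=\sum_{j\ge1}w_j\delta_{\xi_j},$$
whose atoms are independent of the weights and i.i.d. from a diffuse measure $P_0$ on a Polish space. The stick-breaking construction specifies the weights through length variables (l.v.'s) $v_1,v_2,\ldots$ in $(0,1)$:
$$w_j=v_jR_{j-1},\qquad R_j=\prod_{i\le j}(1-v_i).\tag{1}$$
Independent $\mathsf{Be}(1,\theta)$ l.v.'s give the Dirichlet process (Ferguson, 1973; Sethuraman, 1994), and identical ones give the Geometric process (Fuentes-García et al., 2010). Gil-Leyva, Mena and Nicoleris (2020) connected the two through a reversible Markov chain with $\mathsf{Be}(\alpha,\theta)$ marginals and a dependence parameter $\kappa$. For the resulting Beta-Binomial stick-breaking (BBSB) prior, they proposed to learn the dependence from the posterior of $\kappa$.

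This presupposes that the dependence can be seen in the data. However, $\mu$ retains only the decreasing rearrangement $W^\downarrow=(w_j^\downarrow)_{j\ge1}$ of the weights, whereas the l.v.'s depend on the original order. It is thus unclear whether the prior determines the chain. Inference needs still more, because even an infinite sample comes from a single realization of $\mu$.

The closest earlier results concern independent l.v.'s or a prescribed order. Korwar and Hollander (1973) recovered the total mass parameter of a Dirichlet process from one infinite sample, through the growth of the number of distinct values. That growth reflects the decay rate $\lim_j j^{-1}\log w_j=\mathbb E\log(1-v_1)$, which for a BBSB prior does not involve $\kappa$. For i.i.d. l.v.'s, it follows from Gnedin and Pitman (2005) that the *law* of $W^\downarrow$ determines that of $v_1$. Pitman (1996) classified the independent l.v.'s whose weights are in size-biased order, and Gil-Leyva, Lijoi, Mena and Prünster (2026) extended this to Markov l.v.'s under mild conditions. On the negative side, the ranked Dirichlet weights also have Markov l.v.'s (Vershik and Shmidt, 1977; see also Pitman and Yor, 1997), although that chain is not stationary and its marginals are not Beta.

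We show that one realization of $\mu$ determines the law of the l.v.'s within a nonparametric class of reversible chains, which includes those of all BBSB priors. Neither the marginal nor a parametric form for the transition needs to be known. We also show that, without reversibility, dependence can leave the prior exactly unchanged, even for smooth stationary chains arbitrarily close to independence.

Section 2 introduces the class of chains. Section 3 states the identifiability theorem and the counterexample, and Section 4 gives the consequences for posterior inference. Section 5 discusses the limits of these results. All proofs are in the Appendix.

## 2 Reversible length chains

Let $\mathscr R$ be the class of stationary Markov chains on $(0,1)$ with transition density
$$p(u,v)=g(u,v)\,\frac{h(v)}{h(u)}\,v^{\alpha-1}(1-v)^{\theta-1},\tag{2}$$
where $\alpha,\theta>0$, the function $h$ is continuous and positive on $[0,1]$, and

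**(G)** $g$ is symmetric, of class $C^2$ on $[0,1]^2$, and positive except possibly at $(0,1)$ and $(1,0)$.

Such a chain is reversible and ergodic. After normalizing $h$, its marginal density is $\pi(v)=h(v)^2v^{\alpha-1}(1-v)^{\theta-1}$, so Beta marginals correspond to constant $h$. We identify the chain with $p$, and also with $(\alpha,\theta,g,h)$. This makes $\mathscr R$ a Borel subset of $\mathbb R^2\times C^2([0,1]^2)\times C([0,1])$.

The *Beta chain* with parameters $(\kappa,\alpha,\theta)$, which drives the BBSB prior, is an instance of the construction of Pitt et al. (2002). From $u$, it draws $x\sim\mathsf{Bin}(\kappa,u)$ and then $v\sim\mathsf{Be}(\alpha+x,\theta+\kappa-x)$. It belongs to $\mathscr R$, with constant $h$ and
$$g(u,v)=\sum_{x=0}^{\kappa}\binom\kappa x\frac{(uv)^x\{(1-u)(1-v)\}^{\kappa-x}}{B(\alpha+x,\theta+\kappa-x)}.\tag{3}$$
Different parameters give different chains, since the lag-one correlation is $\kappa/(\alpha+\theta+\kappa)$. The class also contains finite mixtures of such transitions over $\kappa$, negatively correlated chains, and chains with non-Beta marginals.

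Throughout, $c$ and $C$ denote positive constants that may change from line to line. By dominated convergence, $u\mapsto p(u,\cdot)$ is continuous in total variation on the closed interval $[0,1]$. Uniformly in $u$, and for every $s>0$,
$$p(u,v)\le C\pi(v),\qquad \int(1-v)^sp(u,v)\,dv\le\rho_s<1.\tag{4}$$
Hence $\mathbb E R_j^s\le\rho_s^j$, and the weights sum to one.

## 3 Identifiability of reversible stick-breaking priors

Write $M_n=\sum_{j>n}w_j^\downarrow$, and let $T_n=(w^\downarrow_{n+1},w^\downarrow_{n+2},\ldots)/M_n$ be the normalized ranked tail.

**Theorem 3.1.** *There is a Borel map $\Psi$ from ranked weight sequences to $\mathscr R$ such that, for every $p\in\mathscr R$, the weights (1) driven by $p$ satisfy*
$$\Psi(W^\downarrow)=p\quad\text{almost surely.}$$
*Moreover, for every $m\ge0$, the laws of $T_m$ under two different chains in $\mathscr R$ are mutually singular.*

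**Corollary 3.2.**

(i) *Different chains in $\mathscr R$ generate mutually singular priors, whatever their diffuse base measures. This applies to BBSB priors with different $(\kappa,\alpha,\theta)$.*

(ii) *Within $\mathscr R$, only i.i.d. $\mathsf{Be}(1,\theta)$ l.v.'s generate a Dirichlet process.*

(iii) *If $p$ is drawn from a hyperprior on $\mathscr R$, the exchangeable partition probability function of the resulting model determines the hyperprior.*

The proof has a probabilistic part and a deterministic part, linked by the following sums. A *list* is a finite family $X=(x_1,\ldots,x_k)$ of positive numbers, with equal entries regarded as distinct. An ordering $\sigma$ of $X$ has fractions $t_j=x_{\sigma(j)}/(x_{\sigma(j)}+\cdots+x_{\sigma(k)})$. For a continuous function $\ell$ on $[0,1]$, set
$$Z_\ell(X)=\sum_\sigma \ell(t_1)\prod_{j=2}^kg(t_{j-1},t_j)\prod_{j=1}^kt_j^\alpha.\tag{5}$$
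This is linear in $\ell$ and unchanged when $X$ is rescaled. We put $a=g(1,\cdot)$, $Z=Z_a$ and $Z(\emptyset)=1$.

An l.v. very close to one leaves a wide gap in the ranked weights, after which the process essentially restarts from the state $1$. Accordingly, let $\mathcal L_p$ be the law of $W^\downarrow$ when the chain starts with $v_1\sim p(1,\cdot)$. For $0<\varepsilon<1$, call $n$ an *$\varepsilon$-gap* if $M_n<\varepsilon w_n^\downarrow$.

**Proposition 3.3.** *Let $p\in\mathscr R$.*

(i) *For a measurable $\phi$ with values in $[0,1]$, let $\bar\phi_{\varepsilon,N}$ be the average of $\phi(T_n)$ over the $\varepsilon$-gaps $n\le N$. Almost surely,*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\bar\phi_{1/k,N}=\int\phi\,d\mathcal L_p .$$

(ii) *The law $\mathcal L_p$ determines $\theta$ and the function $Z$.*

The main difficulty is to undo the sum over orderings in (5).

**Proposition 3.4.** *Among pairs $(\alpha,g)$ with $\alpha>0$ and $g$ satisfying* (G), *the function $Z$ determines $(\alpha,g)$.*

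To prove this we evaluate $Z$ on lists with two very different scales, which recovers $g$ on the boundary of the square. In the interior, the same lists give one equation for each pair of points related by interchanging two consecutive weights. Time reversal gives a second relation between points, and alternating the two relations determines $g$.

### 3.1 Non-reversible chains

**Theorem 3.5.** *Let $\alpha,\theta>0$. There is an infinite-dimensional vector space of functions $\eta\in C_c^\infty((0,1)^2)$ with the following property. Whenever $\sup|\eta|<1$,*
$$p(u,v)=\{1+\eta(u,v)\}\,\mathsf{Be}(v\mid\alpha,\theta)$$
*is a transition density with stationary law $\mathsf{Be}(\alpha,\theta)$, and the stationary chain generates the same prior as i.i.d. $\mathsf{Be}(\alpha,\theta)$ l.v.'s. For $\alpha=1$, all these chains generate the Dirichlet process with parameters $(\theta,P_0)$.*

For $\eta\ne0$, these chains satisfy every requirement of Section 2 except the symmetry of $g$.

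## 4 Posterior inference for the length chain

Let $p$ have a hyperprior $\Pi$ on $\mathscr R$, let $\mu$ be generated from $p$ with a fixed $P_0$, and let $y_1,y_2,\ldots$ be conditionally i.i.d. from $\int\mathsf k(\cdot\mid s)\mu(ds)$. The kernel $\mathsf k$ is *identifiable* if different mixing measures give different mixtures. Examples are the Gaussian location kernel with known variance, and $\mathsf k(\cdot\mid s)=\delta_s$, which corresponds to direct observations. We write $y^{(n)}=(y_1,\ldots,y_n)$, and $\mathbb E_p$ for expectation given $p$.

**Theorem 4.1.**

(i) *If $\mathsf k$ is identifiable then, for $\Pi$-almost every $p$, the posterior $\Pi(\cdot\mid y^{(n)})$ converges weakly to $\delta_p$, almost surely given $p$. If $p$ is an atom of $\Pi$, its posterior mass tends to one.*

(ii) *If $\Pi$ has finite support and the observations are direct, then for every $p$ in the support,*
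$$\mathbb E_p\big[1-\Pi(\{p\}\mid y^{(n)})\big]\le Cn^{-c}.$$

(iii) *If $\Pi$ has atoms at two different Beta chains, and $p$ is one of them, then for every kernel $\mathsf k$,*
$$\mathbb E_p\big[1-\Pi(\{p\}\mid y^{(n)})\big]\ge cn^{-C}.$$

Thus $\kappa$ can be learned, but slowly. With direct observations and a prior such as the uniform on $\{0,\ldots,100\}$, the logarithm of the expected posterior error has exact order $-\log n$. In this sense the effective sample size for the dependence parameter is $\log n$.

## 5 Discussion

For the chains in $\mathscr R$, label switching hides the l.v.'s themselves but not their law. Every feature of the transition, such as its correlation or its spectrum, is a function of the random measure. Theorem 3.5 shows that in general a new dependence structure need not define a new prior.

Several questions remain. Theorem 3.1 does not cover transitions with a singular part, and the exponents in Theorem 4.1 are not matched. The consistency statements concern data generated by the model, and they do not cover the Gaussian location-scale kernel, which is not identifiable over all mixing measures. The lower bound (iii) does apply to that kernel. It would also be of interest to describe all stationary chains that generate a given prior.

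## Appendix A

### A.1 Proof of Proposition 3.3

(i) Extend the stationary chain to all integer times. For $i<j$ put
$$B_{ij}=v_i\Big/\prod_{s=i}^{j-1}(1-v_s),\qquad B_j=\inf_{i<j}B_{ij},\qquad N_j=\#\{i<j:B_{ij}<\varepsilon\}.$$
For $i\ge1$ we have $B_{ij}=w_i/R_{j-1}$. Conditioning on $v_{i+1},\ldots,v_{j-1}$, and using reversibility and (4), gives $\mathbb P(B_{ij}<\varepsilon)\le C\varepsilon^\alpha\rho_\alpha^{j-i-1}$. Hence $\mathbb EN_j\le C\varepsilon^\alpha$, and $B_j>0$ almost surely.

Call a gap $n$ *clean* if the $n$ largest weights are $w_1,\ldots,w_n$. An index $n$ is a clean gap exactly when $R_n<\varepsilon\min_{1\le i\le n}w_i$. Since $\inf_{i\le0}B_{in}=B_1/R_{n-1}\to\infty$, for all large $n$ this is equivalent to the stationary event
$$\Gamma_n=\{1-v_n<\varepsilon\min(v_n,B_n)\}.$$
Choose $\delta\in(0,1/2]$ such that $\{v_{-1}\ge1/2,\ B_0>\delta\}$ has positive probability. On this event, $1-v_0<\varepsilon\delta$ implies $\Gamma_0$. As $g$ is bounded below on $[1/2,1]^2$, we get $\mathbb P(\Gamma_0)\ge c\varepsilon^\theta$.

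At a clean gap, $T_n$ is the ranked weight sequence built from $v_{n+1},v_{n+2},\ldots$. By the ergodic theorem, clean gaps have density $\mathbb P(\Gamma_0)$, and the average of $\phi(T_n)$ over them tends to $\mathbb E[\phi(W^\downarrow)\mid\Gamma_0]$. The event $\Gamma_0$ depends only on $(v_i)_{i\le0}$ and forces $v_0>1-\varepsilon$. By the Markov property and continuity in total variation, this conditional expectation tends to $\int\phi\,d\mathcal L_p$ as $\varepsilon\to0$.

Now let $n$ be a gap that is not clean, and let $j>n$ be the largest index of the $n$ largest weights. Then $R_j\le M_n<\varepsilon w_j$, so $1-v_j<\varepsilon$. The $j-n$ earlier weights outside the $n$ largest are each at most $M_n<\varepsilon R_{j-1}$, so $j-n\le N_j$. Each $j$ therefore accounts for at most $N_j\mathbf 1\{1-v_j<\varepsilon\}$ such gaps. Also $N_j=o(j)$ almost surely, so $j\le2n$ with finitely many exceptions. The upper density of unclean gaps is thus at most
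$$2\,\mathbb E[N_0\mathbf 1\{1-v_0<\varepsilon\}]\le C\varepsilon^{\alpha+\theta}.$$
Their asymptotic proportion among all gaps is $O(\varepsilon^\alpha)$, which proves (i).

(ii) Let $\mathbb P_1$ and $\mathbb E_1$ refer to the chain started from $v_0=1$. By (2), the density of $(w_1,\ldots,w_k)$ is
$$\frac{h(v_k)}{h(1)}\,R_k^{\theta-1}\prod_{j=1}^k\frac{g(v_{j-1},v_j)\,v_j^\alpha}{w_j}.$$
Let $\phi$ be continuous on $[0,1]^k$ and vanish when some coordinate is at most $\delta>0$. Suppose that $M_k<\varepsilon<\delta<w_k^\downarrow$ and that the $k$ largest weights are not the first $k$. Then some $j$ satisfies $R_{j-1}>\delta$, $\min_{i<j}w_i<\varepsilon$ and $1-v_j<\varepsilon/\delta$. By (4) and dominated convergence, this has probability at most
$$C(\varepsilon/\delta)^\theta\sum_j\mathbb P_1\Big(R_{j-1}>\delta,\ \min_{i<j}w_i<\varepsilon\Big)=o(\varepsilon^\theta).$$
Integrating the density over $R_k<\varepsilon$ therefore gives
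$$\lim_{\varepsilon\to0}\theta\varepsilon^{-\theta}\,\mathbb E_1\big[\phi(w_1^\downarrow,\ldots,w_k^\downarrow);\,M_k<\varepsilon\big]=\int\phi(x)Z(x)\,\frac{dx_1\cdots dx_{k-1}}{x_1\cdots x_k},$$
where the integral is over $x_1>\cdots>x_k>0$ with sum one. For $k=1$ this yields $\mathbb P_1(M_1<\varepsilon)\sim g(1,1)\varepsilon^\theta/\theta$, which determines $\theta$. The limits then determine the continuous function $Z$. ∎

### A.2 Proof of Proposition 3.4

We have $Z(1)=g(1,1)$, and multiplying $g$ by a constant multiplies $Z$, on lists of length $k$, by the $k$th power of that constant. So we may assume $g(1,1)=1$. Set
$$\gamma=g(0,0),\qquad b(v)=g(0,v)/\sqrt\gamma,\qquad\lambda=b(1),\qquad \ell_0=\ell(0)/\sqrt\gamma .$$
Then $b(0)=\sqrt\gamma$ and $a(0)=\lambda\sqrt\gamma$, and both $a$ and $b$ are positive on $(0,1)$. We first prove three lemmas about a single pair $(\alpha,g)$.

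**Lemma A.1.** *Let $X_n$ consist of fixed entries $x_1,\ldots,x_m$ and $n$ equal entries, called grains, whose total tends to $r>0$. Put*
$$D_n=\sqrt\gamma\,(n!)^{1-\alpha}\prod_{d=1}^{n-1}g\Big(\frac1{d+1},\frac1d\Big).$$
*Then $Z_\ell(X_n)/D_n$ converges. The limit is $\ell_0$ if $m=0$, and otherwise it is*
$$A_\ell(x_1,\ldots,x_m;r)=\sum_\sigma\{\ell(t_1)+c_1\ell_0b(t_1)\}\prod_{j=2}^m\{g(t_{j-1},t_j)+c_jb(t_{j-1})b(t_j)\}\;b(t_m)\prod_{j=1}^mt_j^\alpha,\tag{6}$$
*where $r_j=r+x_{\sigma(j)}+\cdots+x_{\sigma(m)}$, $t_j=x_{\sigma(j)}/r_j$ and $c_j=r^\alpha/(r_j^\alpha-r^\alpha)$.*

**Proof.** The case $m=0$ is immediate from (5). Otherwise fix the order $\sigma$ of the $x_i$ and the length $i_j\ge0$ of the run of grains just before $x_{\sigma(j)}$. Call these $I=\sum_ji_j$ grains early, and the others late. Each such pattern comes from $n!$ orderings.

Let $\epsilon_n$ be the size of a grain. If $d$ grains and a mass $z$ of the $x_i$ remain, a grain has fraction $d^{-1}\cdot d\epsilon_n/(z+d\epsilon_n)$. The powers of the grains' fractions thus contribute $(n!)^{-\alpha}$, times one further factor for each early grain. For large $n$ these further factors are bounded by some $q<1$. For a fixed pattern, those of the $j$th run tend to $(r/r_j)^\alpha$.

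The $g$-factors between consecutive late grains are those of $D_n$ with the last $I$ omitted (all of them, if $I=n$). For a fixed pattern the omitted factors tend to $\gamma$. Early grains have fractions that are uniformly $O(1/n)$.

After division by $D_n$, a nonempty $j$th run therefore replaces $g(t_{j-1},t_j)$, in the limit, by $b(t_{j-1})b(t_j)(r/r_j)^{\alpha i_j}$. For $j=1$ it replaces $\ell(t_1)$ by $\ell_0b(t_1)(r/r_1)^{\alpha i_1}$. The first late grain contributes $b(t_m)$. Summing the geometric series gives (6).

For any small $\delta>0$ and all large $n$, each normalized term is at most $C\{q(\gamma+\delta)/(\gamma-\delta)\}^I$ in absolute value. Dominated convergence justifies the summation. ∎

Write $A=A_a$, and note that $a_0=\lambda$. For $m=1$ we abbreviate
$$A_\ell(x)=A_\ell(x;1-x)=x^\alpha b(x)\{\ell(x)+c(x)\ell_0b(x)\},\qquad c(x)=\frac{(1-x)^\alpha}{1-(1-x)^\alpha}.\tag{7}$$
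The cases $m=0$ and $m=1$ show that
$$Z_\ell\equiv0\quad\Longrightarrow\quad\ell\equiv0.\tag{8}$$
Here and below, linear relations among such functions refer to nonempty lists.

For the next lemma, put
$$f(x)=x^\alpha a(x)^2,\qquad e=\{\alpha+a'(1)\}a+\partial_1g(1,\cdot),\qquad e_1=e(1)=\alpha+2a'(1),\qquad E=Z_e .$$
For a list $Y$ with sum one, let
$$J_n(Y)=\sum_{S\subset Y,\,|S|=n}Z(Y\setminus S)\prod_{s\in S}s^\alpha,$$
and extend $J_n$ to all lists by scale invariance. When $x+y=1$, the symbol $\sum^*$ denotes an expression plus its version with $x$ and $y$ interchanged. Thus $Z(x,y)=\sum^*f(x)$.

**Lemma A.2.** *Let $Y$ have sum one and let $x+y=1$. As $\varepsilon\downarrow0$,*
$$Z(1,\varepsilon Y)=Z(Y)-\varepsilon E(Y)+\lambda^2\sum_{n\ge1}n!\,\gamma^n\varepsilon^{n\alpha}J_n(Y)+o(\varepsilon),\tag{9}$$
$$\begin{aligned}Z(x,y,\varepsilon Y)={}&Z(x,y)Z(Y)-\varepsilon\{F_1(x)E(Y)+F_0(x)Z(Y)\}\\&+\sum_{n\ge1}n!\,\gamma^n\varepsilon^{n\alpha}H_n(x)J_n(Y)+o(\varepsilon),\end{aligned}\tag{10}$$
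*where*
$$F_1(x)=\sum\nolimits^*\frac{f(x)}y,\qquad F_0(x)=\sum\nolimits^*\Big[xf'(x)+\frac{x^\alpha a(x)\{e(x)-e_1a(x)\}}y\Big],$$
$$H_n(x)=\sum\nolimits^*x^\alpha\Big[\lambda a(x)b(x)(1+y^{-n\alpha})+\lambda^2b(x)^2\sum_{i=1}^{n-1}y^{-i\alpha}\Big].$$

**Proof.** Classify the orderings by the set $S$ of small entries that precede the last large entry.

If $S$ is empty, the contribution to (9) is $u^\alpha a(u)Z_{g(u,\cdot)}(Y)$ with $u=1/(1+\varepsilon)$. The contribution to (10) is
$$\sum\nolimits^*u^\alpha a(u)g(u,v)v^\alpha Z_{g(v,\cdot)}(Y),\qquad u=\frac x{1+\varepsilon},\quad v=\frac y{y+\varepsilon}.$$
Expanding to first order and using the symmetry of $g$ gives the terms without $J_n$.

Let $|S|=n\ge1$. An entry $\varepsilon s$ of $S$ has fraction $\varepsilon s\{1+O(\varepsilon)\}$ if it precedes all large entries. Its fraction is $(\varepsilon s/y)\{1+O(\varepsilon)\}$ if it comes after $x$ and before $y$. Keeping the leading terms of the powers, and replacing the arguments of $g$ by their limits, costs $O(\varepsilon^{n\alpha+1})$.

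In (9) there are $n!$ arrangements of $S$, and the $g$-factors up to the large entry multiply to $\gamma^n\lambda^2$. In (10) there are $n!$ arrangements for each number $i$ of entries between $x$ and $y$. The corresponding product is $\gamma^n\lambda a(x)b(x)$ if $i\in\{0,n\}$, and $\gamma^n\lambda^2b(x)^2$ otherwise. The remaining entries contribute $Z(Y\setminus S)$. ∎

When $\alpha=1$, the terms in $E$ and in $J=J_1$ have the same order. The next lemma handles the case in which they cannot be told apart by linear independence.

**Lemma A.3.** *Suppose $\alpha=1$, $\lambda>0$ and $E\in\operatorname{span}(Z,J)$. Then $E=e_1Z$. If in addition $J$ is a multiple of $Z$, then $\lambda=1$.*

**Proof.** If $E$ is a multiple of $Z$, evaluation at a one-entry list shows that the multiple is $e_1$. In this proof a bar denotes evaluation at $1/2$.

*Case 1: $J$ is not a multiple of $Z$.* Write $E=k_1Z+k_2J$ and suppose $k_2\ne0$. Then $J=Z_\ell$ for the $C^1$ function $\ell=(e-k_1a)/k_2$. The lists $(1)$ and $(\frac12,\frac12)$ give $\ell(1)=1$ and $\bar\ell\bar a=1$.

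We have $D_{n-1}/D_n\to1/\gamma$. Since $J$ on $n$ grains equals $Z$ on $n-1$ grains, Lemma A.1 gives $\ell_0=\lambda/\gamma$. Applied to one entry $1/2$ and grains of total $1/2$, it gives $A_\ell(\frac12)=\lambda/2+A(\frac12)/(2\gamma)$. By (7), this is
$$\bar b(\bar a-\lambda\bar b)=2\gamma(\bar b/\bar a-\lambda).\tag{11}$$

Next compare coefficients of $\varepsilon$, as functions of $Y$ modulo multiples of $Z$. The definition of $J$ gives
$$(1+\varepsilon)J(1,\varepsilon Y)=Z(Y)+\varepsilon J(Y)+o(\varepsilon),$$
$$(1+\varepsilon)J(\tfrac12,\tfrac12,\varepsilon Y)=Z(1,2\varepsilon Y)+\varepsilon\bar a^2J(Y)+o(\varepsilon).$$
By (9), the two coefficients are $J$ and $-2E+(2\gamma\lambda^2+\bar a^2)J$. For $Z_\ell$, the classification in the proof of Lemma A.2, with $\ell(0)=\lambda/\sqrt\gamma$, gives instead
$$-E+\lambda^2J\qquad\text{and}\qquad-2\bar\ell\bar aE+(\lambda\bar a\bar b+2\gamma\lambda\bar b\bar\ell)J.$$
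Therefore $k_2=\lambda^2-1$, and
$$\bar a(\bar a-\lambda\bar b)=2\gamma\lambda(\bar b/\bar a-\lambda).\tag{12}$$
Equations (11) and (12) give $(\bar a-\lambda\bar b)^2=0$, and then $\bar b=\lambda\bar a$. So $\lambda=1$ and $k_2=0$, a contradiction.

*Case 2: $J$ is a multiple of $Z$.* Then $E=e_1Z$, and it remains to show that $\lambda=1$. A one-entry list gives $J=Z$, and induction on the length gives $Z\equiv1$. By Lemma A.1, $1/D_n\to\lambda$, so $\gamma=1$ and $A\equiv\lambda$. Equation (9) gives $e_1=\lambda^2$, and (8) gives $e=e_1a$. Thus
$$\partial_1g(1,\cdot)=ka,\qquad\text{where } k=a'(1)\text{ and }1+2k=\lambda^2.\tag{13}$$

We claim that $a'(0)=0$. Put $t^+=t/(1+t)$ and
$$\chi(t)=t\Big\{\frac{a(t)}{\lambda b(t)}-1\Big\},\qquad\nu(t)=t\Big\{\frac{g(t^+,t)}{b(t^+)b(t)}-1\Big\}.$$
For $m\ge1$ entries equal to $x$, and with $s_j=x/(r+jx)$, formula (6) reads
$$1=A/\lambda=\{1+m\chi(s_m)\}\prod_{j=1}^mb(s_j)^2\prod_{j=1}^{m-1}\{1+j\nu(s_j)\}.$$
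In particular $b^2(1+\chi)=1$. For $t<1/2$ and $m=1,2$, take $x=t$ and $r=1-mt$, and compare $m$ with $m+1$ entries. This gives
$$b(t^+)^2\{1+(m+1)\chi(t^+)\}\{1+m\nu(t)\}=1+m\chi(t).$$
The identity also holds for $m=0$, so the two sides agree as polynomials in $m$. Whenever $\chi(t^+)\ne0$, it follows that $\nu(t)=0$ and $1/\chi(t)=1/\chi(t^+)+1$.

Now $\chi(t)=\beta t^2+o(t^2)$, where $\beta$ is the derivative of $a/(\lambda b)$ at zero. If $\beta\ne0$, then $1/\chi(1/n)$ would be both eventually affine in $n$ and asymptotic to $n^2/\beta$. Hence $\beta=0$. Since $b^2(1+\chi)=1$ gives $b'(0)=0$, the claim follows.

Finally, expand $1=Z(1-s,sY)$ to second order in $s$, where $Y$ has sum one. Write $S_2(Y)=\sum_{y\in Y}y^2$ and $a_2=\partial_1^2g(1,\cdot)$. Up to $o(s^2)$, the contributions are as follows.

- Orderings that start with the large entry give $(1-s)a(1-s)\{1-ks+\frac12s^2Z_{a_2}(Y)\}$.
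- If exactly one entry $sy$ precedes the large one, the latter has fraction $1-s(1-y)+O(s^2)$. By (13) and $a'(0)=0$, these orderings give $\lambda^2sy\{1-(1+2k)s(1-y)\}$.
- Orderings in which two entries precede the large one give $\lambda^2s^2\{1-S_2(Y)\}$ in total.

Hence $\frac12Z_{a_2}+(\lambda^2-\lambda^4)(1-S_2)$ is constant. Suppose $\lambda\ne1$. Then $S_2=Z_\ell$ on lists with sum one, for a linear combination $\ell$ of $a$ and $a_2$. Lemma A.1 gives $\ell_0=0$ and $\bar b\bar\ell/2=\lambda/4$. The list $(\frac12,\frac12)$ gives $\bar a^2=1$ and $\bar\ell\bar a=1/2$. So $\bar b=\lambda$, and $A(\frac12)=\lambda$ becomes $\lambda(1+\lambda^2)/2=\lambda$. This contradicts $\lambda\ne1$. ∎

**Proof of Proposition 3.4.** Let $(\alpha,g)$ and $(\tilde\alpha,\tilde g)$ have the same function $Z$, and hence the same $J_n$. Tildes mark the quantities of the second pair.

Since $A(\frac12)$ and $\tilde A(\frac12)$ are positive, Lemma A.1 shows that $D_n/\tilde D_n$ tends to some $\zeta\in(0,\infty)$. As $D_n/D_{n-1}\sim\gamma n^{1-\alpha}$, we obtain
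$$\tilde\alpha=\alpha,\qquad\tilde\gamma=\gamma,\qquad\tilde A=\zeta A,\qquad\tilde\lambda=\zeta\lambda.$$
If $\lambda=\tilde\lambda>0$, then $\zeta=1$, and (7) gives on $(0,1)$
$$(b-\tilde b)\{\tilde a+c(x)\lambda(b+\tilde b)\}=-b\,(a-\tilde a).\tag{14}$$

*Step 1: $a=\tilde a$.* Let $d=f-\tilde f$. Two-entry lists give $d(1-x)=-d(x)$. Thus, with $y=1-x$,
$$d(\tfrac12)=0,\qquad F_1-\tilde F_1=\Big(\frac1y-\frac1x\Big)d(x),\qquad\sum\nolimits^*xd'(x)=d'(x).$$
It suffices to show that $d=0$.

Suppose first that $\alpha\ne1$ or $\lambda=0$. We claim that the sums over $n$ in (9) and (10) agree for the two pairs, up to $o(\varepsilon)$. This is clear if $\alpha>1$ or $\lambda=0$. If $\alpha<1$ and $\lambda>0$, the coefficients of $\varepsilon^\alpha$ for $Y=(1)$ give $\lambda=\tilde\lambda$ and $H_1=\tilde H_1$. Then $A=\tilde A$, and the claim follows from
$$H_n(x)=H_1(x)+\lambda\sum\nolimits^*(y^{-n\alpha}-y^{-\alpha})A(x).$$

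Comparing the coefficients of $\varepsilon$ now gives
$$E=\tilde E,\qquad(F_1-\tilde F_1)E+(F_0-\tilde F_0)Z=0.$$
If $E$ is not a multiple of $Z$, then $F_1=\tilde F_1$ and $d=0$. Otherwise $E=e_1Z$, and (8) gives $e=e_1a$ and $\tilde e=e_1\tilde a$. Then $d'+e_1(1/y-1/x)d=0$, and $d(\frac12)=0$ forces $d=0$.

Suppose next that $\alpha=1$ and $\lambda>0$. By (9), the function $Q=\gamma\lambda^2J-E$ is common to both pairs. So is the coefficient of $\varepsilon$ in (10), which equals
$$F_1Q+\gamma(H_1-\lambda^2F_1)J-F_0Z.$$
If $Q\notin\operatorname{span}(Z,J)$, then $F_1=\tilde F_1$ and $d=0$. Otherwise Lemma A.3 applies to both pairs, and
$$\gamma(\lambda^2-\tilde\lambda^2)J=(e_1-\tilde e_1)Z.$$
We get $\lambda=\tilde\lambda$: by linear independence if $J$ is not a multiple of $Z$, and by Lemma A.3 if it is. Hence also $e_1=\tilde e_1$. Using (8) as before, and taking $Y=(1)$,
$$d'(x)+e_1\Big(\frac1y-\frac1x\Big)d(x)=\gamma\{H_1(x)-\tilde H_1(x)\}.$$
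By (14) and $|d(y)|=|d(x)|$, the right side is bounded in absolute value by $C|d(x)|$ on compact subsets of $(0,1)$. Gronwall's inequality, started at $1/2$, gives $d=0$.

*Step 2: $b=\tilde b$ and $\zeta=1$.* By Step 1, $\lambda=a(0)/\sqrt\gamma=\tilde\lambda$. If $\lambda>0$, use (14). If $\lambda=0$, then (7) gives $\tilde b=\zeta b$, and $\tilde b(0)=b(0)=\sqrt\gamma$ gives $\zeta=1$.

*Step 3: $g=\tilde g$.* Fix $r\in(0,1)$. On $[0,1-r]$ define the involution $x^*=1-r/(1-x)$ and the functions
$$\psi(x)=(g-\tilde g)(x,x^*),\qquad\omega(x)=(1-x)^{-\alpha}\Big\{a(x)+\frac{r^\alpha}{1-r^\alpha}\lambda b(x)\Big\}b(x^*).$$
The function $\omega$ is continuous, and positive in the interior. Formula (6) with $m=2$ gives
$$\omega(x)\psi(x)+\omega(y)\psi(y)=0\qquad\text{whenever } x+y=1-r.$$
The symmetry of $g$ and $\tilde g$ gives $\psi(x^*)=\psi(x)$.

Take $x_0\in(0,1-r)$ and set $x_{n+1}=1-r-x_n^*=rx_n/(1-x_n)$. Then $x_n\downarrow0$, and the two relations give
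$$|\psi(x_{n+1})|=\frac{\omega(x_n^*)}{\omega(x_{n+1})}\,|\psi(x_n)|.$$
Direct substitution shows that
$$\omega(1-r)-\omega(0)=r^{-\alpha}\sqrt\gamma\,a(1-r)>0.$$
So the multipliers eventually exceed a constant greater than one. Since $\psi$ is bounded, $\psi(x_0)=0$. Every point of the open square has the form $(x_0,x_0^*)$ for some $r$, and therefore $g=\tilde g$. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.2

Suppose $\mathcal L_p=\mathcal L_{\tilde p}$. By Propositions 3.3(ii) and 3.4, the two chains share $\alpha$, $\theta$ and $g$. By (2), the continuous function $q=\tilde h/h$ satisfies $\int p(u,v)q(v)\,dv=q(u)$ on $[0,1]$. Evaluating at a maximizer shows that $q$ is constant, so $p=\tilde p$.

Take a countable measure-determining family $(\phi_i)$ of continuous $[0,1]$-valued functions on ranked sequences. The map $p\mapsto(\int\phi_i\,d\mathcal L_p)_i$ is Borel and injective. An injective Borel map between standard Borel spaces has a Borel range and a Borel inverse (Kechris, 1995, Section 15.A).

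Compose this inverse with the limits in Proposition 3.3(i), and use a fixed value where the composition is undefined. This defines $\Psi$. The limits ignore finitely many gaps, so they are almost surely functions of $T_m$. This gives the second assertion of the theorem.

The atoms of $\mu$ are almost surely distinct, so $W^\downarrow$ is a function of $\mu$. This proves part (i) of the corollary, and (ii) follows. For (iii), the partition law determines the law of $W^\downarrow$ (Kingman, 1978), whose image under $\Psi$ is the hyperprior. ∎

### A.4 Proof of Theorem 3.5

We perturb the relative probability of the two orders of consecutive weights. Interchanges of neighbouring components are familiar from label-switching moves in samplers (Papaspiliopoulos and Roberts, 2008). To preserve stationarity we need a function with finitely many vanishing projections, as in the non-uniqueness examples of tomography (Hamaker et al., 1980).

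Consider the four functions $x$, $y$, $y/(1-x)$ and $x/(1-y)$, and an operator
$$\mathcal D=\sum_{1\le i+j\le6}c_{ij}(x,y)\,\partial_x^i\partial_y^j.$$
For each of the four functions $q$, the chain rule gives $\mathcal D(\psi\circ q)=\sum_{n=1}^6L_{q,n}\,\psi^{(n)}\circ q$. Each $L_{q,n}$ is linear in the $c_{ij}$, with rational functions as coefficients. The system $L_{q,n}=0$ has 24 equations in 27 unknowns, so it has a nonzero solution, which we may take to be polynomial.

Let $\mathcal O=\{0.3<x<y<0.35\}$. For $\varphi\in C_c^\infty(\mathcal O)$, let $G_0=\mathcal D^*\varphi$, where $\mathcal D^*$ is the formal adjoint, and put
$$G(x,y)=G_0(x,y)-G_0(y,x).$$
The operator $\mathcal D^*$ is nonzero on every open set, so these functions $G$ form an infinite-dimensional space. Each $G$ is antisymmetric, and integrates to zero against every smooth function of $x$ and every smooth function of $y/(1-x)$.

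Let $\varrho$ be the density of $(w_1,w_2)$ under i.i.d. $\mathsf{Be}(\alpha,\theta)$ l.v.'s, and define
$$\eta(u,v)=(G/\varrho)\big(u,\,v(1-u)\big).$$
The vanishing integrals say that $\eta$ has mean zero under $\mathsf{Be}(\alpha,\theta)$ in each variable separately. So $p$ is a transition density with the stated stationary law. Moreover, $\eta(u,v)\ne0$ forces $u<0.35$ and $v>0.4$. Hence
$$\eta(u,v)\,\eta(v,z)=0\quad\text{for all }u,v,z.\tag{15}$$

Let $\mathbb P_n$ have density $\prod_{j<n}\{1+\eta(v_j,v_{j+1})\}$ with respect to the i.i.d. law. Expand the product. By (15), only terms $\prod_{j\in S}\eta(v_j,v_{j+1})$ in which $S$ contains no consecutive integers survive.

Take such a term with $S\ne\emptyset$, choose $j\in S$, and condition on all l.v.'s except $v_j$ and $v_{j+1}$. The other factors are then constant, and $W^\downarrow$ is a symmetric function of $(x,y)=(v_j,v_{j+1}(1-v_j))$. Since $G$ is antisymmetric, the term integrates to zero against every bounded function of $W^\downarrow$. So $W^\downarrow$ has the same law under $\mathbb P_n$ as in the i.i.d. case.

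Under $\mathbb P_n$, the first $n$ l.v.'s have the law of the stationary chain. Couple them to be equal. The two ranked weight sequences then differ by at most $2R_n$ in $\ell^1$, and $R_n\to0$ almost surely. Thus the chain and the i.i.d. sequence give the same law of $W^\downarrow$, and hence of $\mu$. ∎

### A.5 Proof of Theorem 4.1

(i) This is the argument of Doob (1949). The empirical distributions determine the mixture, which determines $\mu$ measurably because $\mathsf k$ is identifiable. By Theorem 3.1, $p$ is then almost surely a function of the infinite sample. Apply martingale convergence to the indicators of the atoms of $\Pi$, and to a countable convergence-determining family on $\mathscr R$.

(ii) If $\Phi$ is the indicator that a test prefers $\tilde p$ to $p$, then
$$\mathbb E_p\,\Pi(\{\tilde p\}\mid y^{(n)})\le\mathbb E_p\Phi+\frac{\Pi(\{\tilde p\})}{\Pi(\{p\})}\,\mathbb E_{\tilde p}(1-\Phi).$$
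It suffices to find a test with both errors $O(n^{-c})$. We take a majority vote over blocks of length $L$. All constants below are chosen to work for both chains.

*Separating past and future.* Let $U_j=R_j/\min_{i\le j}w_i$ and $U_0=0$. If $U_j\le m$, each of $w_1,\ldots,w_j$ is at least as large as the $m$th largest later weight. In that case $T_{j+m}$ equals the tail $T_m$ computed from $v_{j+1},v_{j+2},\ldots$.

Fix $0<s<\min(\alpha,\theta)$. From $U_j^s\le(1-v_j)^sU_{j-1}^s+v_j^{-s}$ and (4), the variables $Y_i=1+U_{iL}^s$ satisfy
$$\mathbb E[Y_{i+1}\mid v_1,\ldots,v_{iL}]\le\rho_s^LY_i+C_1,$$
with $C_1$ independent of $L$. Given a small $\varepsilon>0$, take $m$ so that $\rho_s^L+C_1m^{-s}\le\varepsilon$ for all large $L$.

Put $z_i=\varepsilon$ if $U_{iL}>m$, and $z_i=1+C_1$ otherwise. Then $Y_N/\prod_{i<N}z_i$ is a supermartingale starting from one. The probability that $U_{iL}>m$ for at least $N/4$ of the indices $0\le i<N$ is therefore at most $\{(1+C_1)\varepsilon^{1/4}\}^N$.

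*The vote.* By Theorem 3.1 there are disjoint compact sets $\mathcal K,\tilde{\mathcal K}\subset\ell^1$ that contain $T_m$ with probability greater than $1-\varepsilon$ under $p$ and $\tilde p$, respectively. Choose $\delta>0$ so that their distance exceeds $4\delta$.

The map from the l.v.'s to $T_m$ is continuous in the product topology on $\{R_j\to0\}$. Hence $\{\operatorname{dist}(T_m,\mathcal K)<\delta\}$ is a union of open cylinders in that set. For large $L$, it contains an event that depends only on $v_1,\ldots,v_L$ and has probability at least $1-2\varepsilon$ under $p$.

By (4), the shift of this event by $iL$ fails with conditional probability at most $2C\varepsilon$, given the past. So at least $N/4$ of the first $N$ shifts fail with probability at most $\{2(2C\varepsilon)^{1/4}\}^N$.

Choose $\varepsilon$ so that both bounds are at most $2^{-N}$. Under $p$, with probability at least $1-2^{1-N}$, more than half of the tails $T_{iL+m}$, $0\le i<N$, lie within $\delta$ of $\mathcal K$. The same holds for $\tilde p$ and $\tilde{\mathcal K}$.

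*Sampling error.* Let $\hat W$ be the ranked empirical frequencies, with normalized tails $\hat T_j$. Ranking is a contraction in $\ell^1$, so
$$\mathbb E\|\hat W-W^\downarrow\|_1\le n^{-1/2}\sum_j\mathbb E\sqrt{w_j}\le Cn^{-1/2}.$$
Whenever $\|\hat W-W^\downarrow\|_1<M_j$, the tail $\hat T_j$ is defined and $\|\hat T_j-T_j\|_1\le2\|\hat W-W^\downarrow\|_1/M_j$. Also $M_j\ge\min_{i\le j+1}w_i$, and $\mathbb Ew_i^{-s}\le C^i$ by (4).

Take $N=\lfloor c_0\log n\rfloor$ with $c_0$ small. By Markov's inequality, outside an event of probability $O(n^{-c})$ we have $M_{NL+m}\ge n^{-1/4}$, and all $N$ tails are estimated within $\delta$. The required test chooses $p$ when more than half of the $\hat T_{iL+m}$ lie within $2\delta$ of $\mathcal K$.

(iii) Let $\tilde p$ be the other Beta chain. By (3), $\tilde g(u,v)\ge c\min(v,1-v)^{\tilde\kappa}$. Together with (4), this bounds the Kullback–Leibler divergence of $p(u,\cdot)$ from $\tilde p(u,\cdot)$ uniformly in $u$. The divergence between the marginals is also finite.

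Generate the labels of the observations as $\min\{j:R_j<u_i\}$, with independent uniform variables $u_1,\ldots,u_n$, and let $\tau$ be the largest label. Given the $u_i$, it is a stopping time of the chain. Since $\mathbb P(\tau>j)\le n\rho_1^j$, we have $\mathbb E_p\tau\le C(1+\log n)$.

The data are obtained from $(u_1,\ldots,u_n,v_1,\ldots,v_\tau)$ by a randomization that does not depend on the chain. By the chain rule and data processing, their two laws satisfy $\mathrm{KL}(P_n\|\tilde P_n)\le C(1+\log n)$.

Finally we use the inequality $\int\min(dP,d\tilde P)\ge\frac12e^{-\mathrm{KL}(P\|\tilde P)}$ (Tsybakov, 2009, Lemma 2.6). With Bayes' formula it gives
$$\mathbb E_p\big[1-\Pi(\{p\}\mid y^{(n)})\big]\ge\Pi(\{\tilde p\})\int\min(dP_n,d\tilde P_n)\ge cn^{-C}.\qquad∎$$
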